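# The Capacity of Joint Clustering and Classification: An Asymptotically Exact VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint clustering and classification sends a sample with $D$ features to one of $L$ linear classifiers, selected by comparing linear scores on $c$ of the features. Brisimi et al. bounded the VC-dimension of these rules by $O(L^2D\log L)$. We determine it up to a factor $1+o(1)$. As $L,D\to\infty$ at arbitrary relative rates, and uniformly in $3\le c\le D$, it equals $(1+o(1))LS$, where $S\ge 2D$ solves
$$S\,\bigl(1-H(D/S)\bigr)=(\lfloor c/2\rfloor-1)\log_2L$$
and $H$ is the binary entropy. For $c=2$ it equals $(1+o(1))LD$. Thus a third clustering feature doubles the capacity, and a logarithmic term first appears with the fourth. We deduce out-of-sample guarantees of optimal order.

## 1 Introduction

Patients may reach the same outcome for different reasons, and one linear classifier can describe such a population poorly. An interpretable alternative is to divide the population into clusters and fit a classifier to each. Brisimi et al. [1] took this approach to predicting hospitalizations with their *Alternating Clustering and Classification (ACC)* method.

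Learning the clusters from data increases the number of samples needed. The main out-of-sample guarantee in [1] rests on its Theorem 4.4, which bounds the Vapnik-Chervonenkis (VC) dimension by
$$(L+1)L(D+1)\log\frac{e(L+1)L}{2}. \tag{1}$$
The authors suggest that the effective dimension may be smaller, partly because clustering uses only a few features. Our goal is to find the true value, including its dependence on the number of clustering features.

### 1.1 Contributions and Organization

We replace (1) by upper and lower bounds with the same leading constant. The upper bound comes from a new count of the partitions that linear scores can induce. The lower bound comes from two constructions in which the clustering adapts to the labels, so that *every* labeling of a suitable set can be fitted.

Section 2 reviews related work. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

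**Notation:** Logarithms are to base 2, $H$ is the binary entropy, and $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $\Phi_d(n)=\sum_{i\le d}\binom ni$, which bounds the number of open cells cut out by $n$ hyperplanes in $\mathbb R^d$. Recall that $\Phi_d(n)\le(en/d)^d$ for $n\ge d$, and $\Phi_d(n)\le 2^{nH(d/n)}$ for $n\ge 2d$. Auxiliary symbols are local to each appendix.

## 2 Related Work

For mixtures of $L$ logistic experts, Jiang [2] placed the VC-dimension between $L$ and $O(L^4D^2)$. For unions of $L$ halfspaces in $\mathbb R^d$, the bound $O(dL\log L)$ of Blumer et al. [3] was shown to have the right order for $d\ge4$ by Csikós, Mustafa and Kupavskii [4]. Anthony [5] recently established the same order for nearest-prototype rules with $d\ge 4$. Liu and Li [6] found the exact Natarajan dimension of multiclass linear predictors with distinct weights.

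Partitions induced by linear scores are usually counted through a hyperplane arrangement in parameter space; see [7, Lemma 6] and [8]. For $n\ge cL$ points this gives $(enL/c)^{cL}$, and hence a VC bound of $O(L(D+c\log L))$ for ACC. In view of [4], we regard this *order of magnitude* as essentially known for $c\ge4$. These arguments do not give the leading constant, and for $c=3$ they do not give the right order. To our knowledge, both are new.

Cover [9] showed that one linear classifier fits *most* labelings of nearly $2D$ points in general position, although it shatters only $D+1$ points. We show that three clustering features turn this average-case capacity into a worst-case one.

We borrow several tools. The upper bound uses minimum-norm compression as in Daniely and Shalev-Shwartz [10], the sampling method of Clarkson and Shor [11], the Upper Bound Theorem [12], and a theorem on crossing-free graphs [13]. A rescaling similar to the one we use to remove ties appears in [6]. In the lower bound, boxes defined by digit prefixes and their conversion to linear inequalities follow [14], [15] and [4]. We also use Hakimi's orientation argument [16] and the standard random construction of covering codes.

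## 3 Joint Clustering and Classification

### 3.1 The family of decision rules

Let $\mathcal C=[c]$ be the set of clustering features, and let $\mathbf x_{\mathcal C}$ be the projection of $\mathbf x\in\mathbb R^D$ on $\mathcal C$. Given $\boldsymbol\beta^l\in\mathbb R^D$ and $\beta_0^l\in\mathbb R$ for $l\in[L]$, ACC predicts as follows [1, Algorithm 3]:
$$l(\mathbf x)=\arg\max_{l\in[L]}\ \boldsymbol\beta^l_{\mathcal C}\cdot\mathbf x_{\mathcal C},\qquad h(\mathbf x)=\operatorname{sgn}\bigl(\boldsymbol\beta^{l(\mathbf x)}\cdot\mathbf x+\beta_0^{l(\mathbf x)}\bigr). \tag{2}$$
Ties go to the smallest index, and $\operatorname{sgn}0=1$. Let $\mathcal H$ be the family of all rules (2), and let $V=V(L,D,c)$ be its VC-dimension.

The $\ell_1$ constraints used for training in [1] do not change $\mathcal H$, since (2) is invariant under a common positive scaling of the parameters. Duplicating a classifier shows that $V$ is nondecreasing in $L$. If $c\le1$, at most three clusters are used and $V\le3(D+1)$, so we assume $c\ge2$.

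### 3.2 Capacity and performance guarantees

Set
$$\kappa=\lfloor c/2\rfloor-1,\qquad \lambda=\kappa\log L .$$
On $[2D,\infty)$, the function $s\mapsto s(1-H(D/s))$ increases from $0$ to $\infty$. Hence there is a unique $S\ge2D$ with
$$S\,\bigl(1-H(D/S)\bigr)=\lambda. \tag{3}$$
Since $H(1/10)<1/2$, we have $\max\{2D,\lambda\}\le S\le\max\{10D,2\lambda\}$.

We first bound the number of clusterings. Let $P(n)$ be the largest number of unordered partitions that the maps $l(\cdot)$ induce on a sequence of $n$ points. The proof is in Appendix A.

**Proposition 3.1.** *If $c\ge3$, $L\ge4$ and $n\ge cL$, then*
$$\log P(n)\le\Bigl(1+O\bigl((\log L)^{-1/3}\bigr)\Bigr)\lambda L+O\Bigl(cL\log\frac{2n}{cL}\Bigr).$$

The coefficient of $L\log L$ is $\lfloor c/2\rfloor-1$, whereas the arrangement count gives $2c$.

The next result shows that Cover's capacity can be attained for all labelings. It is proved in Appendix B.

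**Proposition 3.2.** *If $c\ge3$ and both $L$ and $D-c$ tend to infinity, then $V\ge(2-o(1))L(D-c)$.*

To go beyond $2LD$, the clustering must itself store information. In the following statement, points will represent clusters and boxes will represent groups of samples. The proof is in Appendix C.

**Proposition 3.3.** *Fix $\delta\in(0,1)$. For every sufficiently large integer $Q$ there are $q$ and $L_0$ such that, for all $L\ge L_0$ and $m\ge2$, there exist axis-parallel boxes $v\subset\mathbb R^m$ with corners in $(\mathbb Z+\frac12)^m$, and maps $g_v:[q]\to\mathbb Z_Q$, with the following properties.*

1. *The boxes form at least $(1-\delta)(m-1)\log L/\log Q$ layers. Each layer consists of at least $(1-\delta)L$ boxes with disjoint interiors.*
2. *For any demands $z_v\in\mathbb Z_Q$, there are at most $L$ points $\mathbf u^l\in\mathbb Z^m$, with types $\tau_l\in[q]$, such that each box $v$ contains $\mathbf u^l$ for exactly one $l$, and this $l$ satisfies $g_v(\tau_l)=z_v$.*

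These propositions lead to our main result, proved in Appendix D.

**Theorem 3.4.** *For all $L\ge1$ and $2\le c\le D$, we have $V=O(L(D+\lambda))$. Moreover, as $\min\{L,D\}\to\infty$, uniformly in $c$,*
$$V=\begin{cases}(1+o(1))\,LD,& c=2,\\ (1+o(1))\,LS,& 3\le c\le D.\end{cases}$$

The table lists some special cases.

| Regime | Asymptotic value of $V$ |
|---|---|
| $c=2$ | $LD$ |
| $c=3$, or $c\ge4$ and $\lambda=o(D)$ | $2LD$ |
| $\lambda\sim D$ | $(4.40\ldots)\,LD$ |
| $D=o(\lambda)$ | $(\lfloor c/2\rfloor-1)L\log L$ |
| $c=D$ | $\frac12DL\log L$ |

For a class of VC-dimension $V$, uniform convergence and agnostic learning both have sample complexity $\Theta((V+\log(1/\delta))/\epsilon^2)$ [17, Theorem 6.8]. This gives the following strengthening of [1, Corollary 4.5]. Let $R_N$ be the error rate on $N$ i.i.d. training samples, and let $R$ be the expected test error.

**Corollary 3.5.** *With probability at least $1-\delta$, every $h\in\mathcal H$, and in particular the output of ACC, satisfies*
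$$R(h)\le R_N(h)+O\left(\sqrt{\frac{L(D+\kappa\log L)+\log(1/\delta)}{N}}\right).$$
*For $L,D,1/\epsilon,1/\delta$ larger than an absolute constant, the agnostic sample complexity of $\mathcal H$ is $\Theta\bigl((L(D+\kappa\log L)+\log(1/\delta))/\epsilon^2\bigr)$.*

## 4 Conclusions

Equation (3) has a simple reading. A cluster holding $S$ samples must account for $S$ label bits. Its classifier supplies about $SH(D/S)$ of them, and the choice of the cluster supplies about $\kappa\log L$. For $c\ge3$, both sources can be used fully at the same time, even for the worst labeling.

Our lower bounds concern the family (2), and a particular training procedure may explore less of it. We have not determined the leading constant when $L$ or $D$ stays bounded, or when the number of nonzero weights is restricted.

## Appendix A: Proof of Proposition 3.1

We need a form of the Clarkson-Shor bound with explicit dependence on the dimension.

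**Lemma A.1.** *Let $M\ge d\ge2$ and $w\ge1$. Any $M$ affine functions on $\mathbb R^d$ attain at most $(M/d)^{\lfloor d/2\rfloor}(60w)^d$ sign vectors in $\{-,+\}^M$ having at most $wd$ plus signs.*

**Proof.** Choose a witness point for each such vector. Add $d+1$ functions whose common negative region is a simplex containing the witnesses. Perturb all functions into general position, preserving the signs at the witnesses. The cell of each witness has a vertex in the closed simplex at which at most $wd$ functions are positive. Each vertex belongs to at most $2^d$ cells.

Keep the added functions, and keep each original function independently with probability $p=1/(2w)$. Consider the polytope on which all kept functions are nonpositive. Each vertex above is a vertex of this polytope with probability at least $p^d(1-p)^{wd}\ge(4w)^{-d}$.

By the Upper Bound Theorem [12], a $d$-polytope with at most $F$ facets has at most $2\binom F{\lfloor d/2\rfloor}$ vertices. Here $F\le3M$ and $\lfloor d/2\rfloor\ge d/3$. The number of sign vectors is therefore at most
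$$2^d(4w)^d\cdot2\,(9eM/d)^{\lfloor d/2\rfloor}\le(M/d)^{\lfloor d/2\rfloor}(60w)^d. \qquad\blacksquare$$

In the rest of this appendix, points $\mathbf x_i$ and weights $\boldsymbol\beta^l$ lie in $\mathbb R^c$. Call a partition *strict* if it is induced by weights with a unique maximizer at every point. Let $P^\circ(n)$ be the largest number of strict partitions of at most $n$ points.

**Step 1: removing ties.** Given the weights, let $Z$ be the set of indices at which all $L$ scores agree. It is the trace of a linear subspace, so it is determined by at most $c$ spanning points. All of $Z$ goes to cluster 1.

Let $\bar{\boldsymbol\beta}$ be the mean of the weights. For $i\notin Z$, we have $\max_l(\boldsymbol\beta^l-\bar{\boldsymbol\beta})\cdot\mathbf x_i>0$. Thus, for small $\eta>0$, the weights $(1+\eta/l)(\boldsymbol\beta^l-\bar{\boldsymbol\beta})$ give the same assignment outside $Z$, with unique maximizers. The set $Z$ either forms its own part or joins one of at most $L$ parts. Hence
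$$P(n)\le(L+1)\,\Phi_c(n)\,P^\circ(n). \tag{4}$$

**Step 2: compression.** For a strict assignment $l(i)$, take the solution of minimum Euclidean norm in $\mathbb R^{cL}$ of
$$(\boldsymbol\beta^{l(i)}-\boldsymbol\beta^{l})\cdot\mathbf x_i\ge1\qquad\text{for all } i\text{ and all } l\ne l(i).$$
By the optimality conditions and Carathéodory's theorem for cones, it is a nonnegative combination of the normals of at most $cL$ tight constraints. Let $I$ be the set of indices $i$ in those constraints. The solution is then also the minimum-norm solution of the subsystem with $i\in I$.

The unordered partition of $I$ determines this subsystem up to renaming the clusters. It therefore determines the whole unordered partition, and
$$P^\circ(n)\le\Phi_{cL}(n)\,P^\circ(cL). \tag{5}$$

The prefactors in (4) and (5) contribute $O(cL\log(2n/(cL)))$ to $\log P(n)$, so it remains to bound $P^\circ(cL)$. Strict partitions survive small perturbations of points and weights, and they extend to additional generic points. We may thus assume that $n=cL$, that any $c$ points are linearly independent, and that the $L$ scores at each point are distinct.

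**Step 3: the case $c=3$.** Normalize the points to the unit sphere and join every pair by its shortest arc. Stereographic projection gives a planar drawing of $K_n$. The parts of a strict partition lie in disjoint open convex cones. A spanning star in each part therefore gives a crossing-free subgraph whose components are the parts.

Every planar drawing of a graph on $n$ vertices has at most $10^{13n}$ crossing-free subgraphs [13]. So $\log P^\circ(3L)=O(L)$, as required.

**Step 4: the case $c\ge4$.** Put $z=\lceil\log L\rceil$ and $k=2\lceil L/z\rceil$, so that $k\le\min\{L,4L/z\}$. For nonempty $R\subseteq[L]$ and $l\notin R$, define
$$f_i=\max_{r\in R}\boldsymbol\beta^r\cdot\mathbf x_i,\qquad A_l=\{i:\boldsymbol\beta^l\cdot\mathbf x_i>f_i\}.$$
If $R$ is a random set of size $k/2$, each $i$ lies in $(L-k/2)/(k/2+1)\le z$ of these sets on average. So some $R$ has $\sum_l|A_l|\le cLz$, and then at most $L/z$ of the sets have more than $cz^2$ elements. Add their indices to $R$, which can only shrink the other sets. After padding $R$ and renaming clusters, we may assume that
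$$R=[k],\qquad |A_l|\le cz^2\quad\text{for all } l>k.$$

The partition is determined by three pieces of data:

- (a) the best cluster $r(i)\in R$ for each $i$;
- (b) the multiset $\{A_l:l>k\}$, listed in a canonical order;
- (c) for each $i$, its actual cluster, given either as $r(i)$ or as a member of that list containing $i$.

Item (a) is determined by a cell of an arrangement of at most $nk^2$ hyperplanes in $\mathbb R^{ck}$. It has at most $(eLk)^{ck}=2^{O(cL)}$ values. Since $\sum_l|A_l|\le nz^2$, the arithmetic-geometric mean inequality shows that (c) has at most $(1+z^2)^{cL}$ values, given (a) and (b).

Now fix (a), so that each $f_i$ is linear in $(\boldsymbol\beta^1,\dots,\boldsymbol\beta^k)$. We count (b) in two ways, assuming $k<L$ since otherwise there is nothing to count.

*First count.* The tuple $(A_l)_{l>k}$ is a sign vector of $(L-k)n$ linear forms on $\mathbb R^{cL}$, with at most $z^2cL$ plus signs. By Lemma A.1, there are at most $L^{cL/2}(60z^2)^{cL}$ such tuples. Since $c/2\le\kappa+3/2$, the logarithm of this number is at most
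$$\lambda L+O(cL\log z)+O(L\log L).$$

*Second count.* For fixed $\mathbf f=(f_i)$, consider the sign vectors without zeros of the $n$ functions $\boldsymbol\beta\mapsto\boldsymbol\beta\cdot\mathbf x_i-f_i$ on $\mathbb R^c$. By Lemma A.1, at most $F=L^{\kappa+1}(60z^2)^c$ of them have at most $cz^2$ plus signs. Every $A_l$ comes from this one family, so there are at most $\binom{F+L}{L}\le(2eF/L)^L$ multisets.

We also need the number of families that arise as $\mathbf f$ varies. By Helly's theorem, a sign vector is attained exactly when its restriction to every set $I$ of $c+1$ indices is attained. Let $\sum_{i\in I}\alpha_i\mathbf x_i=\mathbf 0$ be the linear dependence on $I$. The vectors $(\boldsymbol\beta\cdot\mathbf x_i-f_i)_{i\in I}$ fill the hyperplane $\sum\alpha_i\xi_i=-\sum\alpha_if_i$. The open orthants that it meets depend only on the sign of $\sum\alpha_if_i$.

The family is thus determined by the signs, possibly zero, of at most $n^{c+1}$ linear forms on $\mathbb R^{ck}$. There are at most $(2n^{c+1}+1)^{ck}=2^{O(c^3L)}$ possibilities. So the logarithm of the number of values of (b) is also at most
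$$\lambda L+O(cL\log z)+O(c^3L).$$

Take the better of the two counts. Since $\min\{c^3,\log L\}\le c(\log L)^{2/3}$ and $c\le5\kappa$, we obtain
$$\log P^\circ(cL)\le\lambda L+O\bigl(\kappa L(\log L)^{2/3}\bigr).$$
Together with (4) and (5), this proves the proposition. ∎

## Appendix B: Proof of Proposition 3.2

**The samples.** Fix an integer $k\ge2$. Put $d=D-c$, $b=\lfloor d/k\rfloor$ and $G=[M]^k$, with $M$ chosen below. Take a linear map $\pi=(\theta,\theta'):\mathbb R^k\to\mathbb R^2$ with algebraically independent positive coefficients, small enough that $0<\theta<1$ on $G$. It sends any two linearly independent integer vectors to linearly independent vectors.

For each $v\in G$ and $a\in[b]$, form a sample with clustering features $(\pi(v),1,0,\dots,0)$. Its other $d$ features are
$$(1,t,\dots,t^{d-1}),\qquad t=a+\theta(v).$$
Let $y(v,a)\in\{-1,1\}$ be any labeling.

**Choosing a direction.** For $i<j$, the direction $u=e_i-e_j$ divides $G$ into chains $G\cap(v+\mathbb Zu)$. Each chain ends at a point with $v_i=M$ or $v_j=1$, so there are at most $2M^{k-1}$ chains. Give each edge $\{v,v+u\}$ of a chain the weight $|\{a:y(v,a)\ne y(v+u,a)\}|$.

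Every such edge has the form $\{w+e_i,w+e_j\}$ with $w\in\{0,\dots,M\}^k$. For fixed $w$ and $a$, at most $k^2/4$ pairs among the points $w+e_1,\dots,w+e_k$ lying in $G$ have different labels. Averaging over the $\binom k2$ directions, we find one with total weight at most
$$\frac{k\,b\,(M+1)^k}{2(k-1)}.$$

Walk along each chain in this direction. Cut an edge whenever including it would raise the weight of the current segment above $d-b$. Different cuts account for disjoint sets of edges, each of weight greater than $d-b\ge(k-1)b$. The number of segments is therefore at most
$$2M^{k-1}+\frac{k(M+1)^k}{2(k-1)^2}. \tag{6}$$
Let $M$ be the largest integer for which (6) is at most $L$. This choice does not depend on $y$.

**Making the segments clusters.** The function $\omega(v)=\det(\pi(v),\pi(u))$ is constant on chains and takes different values on different chains. Along a chain, $\theta$ is strictly monotone. For each chain, choose a convex piecewise linear function of $\theta$ with one breakpoint between each two consecutive segments.

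For segment $l$, let $\varphi_l$ be its affine piece and $\omega_l$ its value of $\omega$. Give it the score
$$K\bigl(2\omega_l\,\omega(v)-\omega_l^2\bigr)+\varphi_l(\theta(v))=K\omega(v)^2-K(\omega(v)-\omega_l)^2+\varphi_l(\theta(v)).$$
This is linear in the clustering features. For large $K$, every sample is assigned to its own segment.

**Fitting the labels.** Order the samples of a segment by $t$, that is, first by $a$ and then along the chain. Their labels change sign at most $(d-b)+(b-1)=d-1$ times. Some polynomial in $t$ of degree less than $d$ therefore has exactly these signs. Use a large multiple of its coefficients as the remaining weights of the cluster. Then (2) realizes $y$.

Consequently $V\ge bM^k=(2-o(1))(1-1/k)^2Ld$. Since $k$ is arbitrary, the proposition follows. ∎

## Appendix C: Proof of Proposition 3.3

Fix an integer $k\ge8$, large in terms of $\delta$, and let $Q$ be large in terms of $k$. Set
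$$\eta=1/k,\quad \ell=k\lceil\log^2Q\rceil,\quad q=\ell Q,\quad n=\ell^2Q,\quad \mu=(1+5\eta)\ell,\quad B=(k+1)n.$$
Both $\eta\ell$ and $\mu$ are integers, and $B\le Q^{1+\eta}$. Identify the $q$ types with $[\ell]\times\mathbb Z_Q$.

**Step 1: meeting demands on an array.** Consider an $n\times n$ array, and call its rows and columns *lines*. For each entry $v$ and each $a\in[\ell]$, choose $f_{v,a}\in\mathbb Z_Q$ independently and uniformly. Define $g_v(a,x)=x-f_{v,a}$. The types that meet a demand $z_v$ form the list
$$\Lambda_v=\{(a,z_v+f_{v,a}):a\in[\ell]\}.$$
We claim that the $f_{v,a}$ can be fixed so that, for all demands, each entry can receive a type from its list, with no type used more than $\mu$ times in any line.

Fix a nonempty set $E$ of entries in one line, demands on $E$, and a nonempty set $W$ of types. Then $X=\sum_{v\in E}|\Lambda_v\cap W|$ is a sum of independent indicators, with mean $|E||W|/Q\le\ell^2|W|$. By Markov's inequality applied to $(1+\eta)^X$, the bound
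$$X\le\eta\ell\,|E|+(1+\eta)\ell^2|W| \tag{7}$$
fails with probability at most $\exp(-\eta^2\ell|E|/2-\eta^2\ell^2|W|/3)$. Summed over all choices, the failure probability is at most
$$2n\sum_{i\ge1}\bigl(nQe^{-\eta^2\ell/2}\bigr)^i\sum_{j\ge1}\bigl(qe^{-\eta^2\ell^2/3}\bigr)^j,$$
which is less than 1 for large $Q$. Fix the $f_{v,a}$ so that (7) always holds.

Now take any demands. In a given line, we charge each pair $(v,\tau)$ with $\tau\in\Lambda_v$ either to $v$ or to $\tau$. An entry may receive at most $\eta\ell$ charges, and a type at most $(1+\eta)\ell^2$. This is possible because (7) is Hall's condition for these capacities.

After doing this for every line, delete $\tau$ from $\Lambda_v$ if $(v,\tau)$ was charged to $v$ in its row or its column. Every list retains at least $(1-2\eta)\ell$ types. In every line, each type remains in at most $(1+\eta)\ell^2$ lists.

Let each entry choose independently and uniformly from its remaining list. The expected number of uses of a type in a line is at most
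$$\frac{1+\eta}{1-2\eta}\,\ell\le(1+4\eta)\ell.$$
By the Chernoff bound, this number exceeds $\mu$ with probability at most $e^{-\eta^2\ell/5}$. A union bound over the $2nq$ pairs of a line and a type proves the claim.

**Step 2: exact balance.** Divide a $B\times B$ array into $n\times n$ blocks. Put a copy of the array of Step 1 in each of the first $k$ diagonal blocks, and call these $kn^2$ entries *active*. Given demands, assign types to the active entries as in Step 1.

For each type $\tau$, we construct a nonnegative integer matrix $N_\tau$ with all row and column sums equal to $\mu$. On active entries it will be the indicator of type $\tau$.

Start with this indicator, and with zeros elsewhere. List the rows in order, repeating each as many times as its sum falls short of $\mu$. List the columns in the same way. Diagonal block $j$ occupies the same interval of positions in both lists. Its length satisfies $\Delta_j\le\mu n$, and $\Delta_{k+1}=\mu n$. Put $\Delta=\sum_j\Delta_j$.

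Pair position $p$ of the row list with position $p+\mu n\pmod\Delta$ of the column list, and add 1 to the corresponding entry. Paired positions differ by $\mu n$ or $\Delta-\mu n$. For $j\le k$, both numbers are at least $\Delta_j$, so no active entry changes. This gives $N_\tau$.

**Step 3: the boxes.** Set
$$t=\Bigl\lfloor\frac{(1-\eta)\log L}{\log B}\Bigr\rfloor,\qquad M=\Bigl\lfloor\frac{L}{B^t\mu q}\Bigr\rfloor.$$
We work in the integer grid with $0\le u_1<MB^t$ and $0\le u_i<B^t$ for $2\le i\le m$. For each value of $u_1$, take $\mu$ points of each type. This gives $MB^t\mu q\le L$ points, and their number is $(1-o(1))L$ as $L\to\infty$.

For each $i\ge2$ separately, we choose the base-$B$ digits of the coordinate $u_i$, most significant first. A *$j$-cell* is a set obtained by fixing $\lfloor u_1/B^j\rfloor$ and the first $j$ digits of $u_i$. We maintain the invariant that, after $j$ digits have been chosen, each $j$-cell contains exactly $\mu$ points of each type. It holds for $j=0$.

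At stage $j\in[t]$, fix $\lfloor u_1/B^j\rfloor$ and the first $j-1$ digits of $u_i$. This can be done in $MB^{t-1}$ ways. Each resulting region is a union of $B$ of the $(j-1)$-cells, which we view as rows. It is also a union of $B$ of the $j$-cells, which we view as columns. Identify it with the array of Step 2.

Each active entry is the intersection of a row and a column, and hence a box of the grid. Enlarge it by $1/2$ on every side and give it the map $g_v$ of that entry. These boxes form layer $(i,j)$. They do not depend on the demands.

Given the demands, distribute the $\mu$ points of type $\tau$ in each row among the columns according to $N_\tau$. This chooses digit $j$. The column sums preserve the invariant. Each active box receives exactly one point, and its type meets the demand.

There are $(m-1)t$ layers, each with
$$MB^{t-1}kn^2=\frac{MB^t\mu q}{(1+\eta)(1+5\eta)}$$
boxes. Since $B\le Q^{1+\eta}$, both counts are as claimed when $k$ and then $L$ are large enough. The threshold on $L$ does not depend on $m$. ∎

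## Appendix D: Proof of Theorem 3.4

### D.1 Two clustering features

Let $c=2$, and take distinct unit vectors $\mathbf p_1,\dots,\mathbf p_L\in\mathbb R^2$. Any labels $y_{l,j}$ on the samples $(\mathbf p_l,e_j)$, $j\in[D-2]$, are realized by $\boldsymbol\beta^l=(\mathbf p_l,2y_{l,1},\dots,2y_{l,D-2})$ with zero offsets. So $V\ge L(D-2)$.

Conversely, consider a shattered set. At most $D+1$ of its points have $\mathbf x_{\mathcal C}=\mathbf 0$, since these all go to cluster 1. Sort the others by the polar angle of $\mathbf x_{\mathcal C}$.

The region of each cluster $l\ge2$ is a convex cone omitting the origin, so its directions form an arc. The directions of cluster 1 form at most two arcs. Hence the cluster changes at most $L+1$ times along the sorted list.

Divide the list into consecutive groups of $D+2$ points, and give each full group labels that no affine classifier realizes. Each full group must contain a change of cluster. Thus $V\le(L+3)(D+2)$, which proves both assertions for $c=2$.

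From now on $c\ge3$. As $\min\{L,D\}\to\infty$,
$$c=o(S), \tag{8}$$
because either $c=3$ and $S\ge2D$, or $c\le5\kappa\le5S/\log L$.

### D.2 The upper bound

Let $L\ge4$ and $s=V/L$, and suppose that $s\ge2(D+1)$. Fix a partition of a shattered set of size $V$ into parts of sizes $n_1,\dots,n_L$. By Sauer's lemma, the classifiers give at most
$$\prod_l\Phi_{D+1}(n_l)\le\Phi_{L(D+1)}(V)\le2^{VH((D+1)/s)}$$
labelings with this partition. Multiplying by $P(V)$ and using Proposition 3.1 yields
$$s\Bigl(1-H\Bigl(\frac{D+1}s\Bigr)\Bigr)\le\Bigl(1+O\bigl((\log L)^{-1/3}\bigr)\Bigr)\lambda+O\Bigl(c\log\frac{2s}c\Bigr). \tag{9}$$

If $s/D$ exceeds a large absolute constant, the left side is at least $3s/4$ and the last term is at most $s/4$. Then $s=O(\lambda)$. This proves $V=O(L(D+\lambda))$ for $L\ge4$, and monotonicity gives it for $L<4$.

Next, suppose that $s\ge(1+\epsilon)S$ along a sequence with $\min\{L,D\}\to\infty$, for a fixed $\epsilon>0$. Eventually $(D+1)/s\le\min\{D/S,\,1/(2+\epsilon)\}$. So $\gamma=1-H((D+1)/s)$ is bounded away from zero, and $\lambda/S\le\gamma$ by (3). Dividing (9) by $s$ and using (8) gives
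$$\gamma\le\frac{(1+o(1))\gamma}{1+\epsilon}+o(1),$$
a contradiction. Hence $V\le(1+o(1))LS$.

### D.3 The lower bound

By passing to subsequences, it suffices to prove $V\ge(1-o(1))LS$ when $\min\{L,D\}\to\infty$ and $D/S\to\rho\in[0,1/2]$. Then $\lambda/S\to1-H(\rho)$. If $\rho>0$, (8) gives $c=o(D)$.

If $\rho=1/2$, then $S\sim2D$ and Proposition 3.2 applies. So assume $\rho<1/2$. Eventually $\lambda>0$, and hence $c\ge4$. Fix a small $\delta>0$. We will apply Proposition 3.3 with a fixed $Q$ and with $2\le m\le c/2$.

**From boxes to samples.** Suppose that we assign vectors $\boldsymbol\psi(v,a)\in\mathbb R^{D-2m}$, $a\in[b]$, to some of the boxes $v$. Suppose also that, for each labeling $y$ of these pairs $(v,a)$, we find points $\mathbf u^l$ as in Proposition 3.3 and vectors $\mathbf w^l$ such that
$$y(v,a)\;\mathbf w^l\cdot\boldsymbol\psi(v,a)>0\qquad\text{whenever }\mathbf u^l\in v. \tag{10}$$
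We claim that $V$ is then at least the number of pairs.

For $v=\prod_i[\alpha_i,\alpha_i']$, define vectors in $\mathbb R^{2m}$ by
$$\mathbf p_v=-(K^{\alpha_i},K^{-\alpha_i'})_{i\le m},\qquad \boldsymbol\gamma(\mathbf u)=(K^{-u_i},K^{u_i})_{i\le m}.$$
For an integer point $\mathbf u$, as $K\to\infty$,
$$\boldsymbol\gamma(\mathbf u)\cdot\mathbf p_v=-\sum_i\bigl(K^{\alpha_i-u_i}+K^{u_i-\alpha_i'}\bigr)\longrightarrow\begin{cases}0,&\mathbf u\in v,\\-\infty,&\mathbf u\notin v.\end{cases}$$
Use the samples $(\mathbf p_v,\boldsymbol\psi(v,a))$ and the weights $(\boldsymbol\gamma(\mathbf u^l),\mathbf w^l)$, with zero offsets. The first $2m$ coordinates lie in $\mathcal C$, and the other coordinates do not depend on $K$. For large $K$, each sample is therefore assigned to the unique $l$ with $\mathbf u^l\in v$, and (10) makes its label correct. One $K$ serves all of the finitely many labelings, which proves the claim.

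Below, unused coordinates are set to zero.

**The case $\rho=0$.** Fix a large $Q=2^b$ and a bijection $\sigma:\mathbb Z_Q\to\{-1,1\}^b$. With $q$ from Proposition 3.3, take $m=\min\{\lfloor c/2\rfloor,\lfloor(D-q)/2\rfloor\}$. Since $q$ is fixed and $c\le D$, we have $m-1\sim\kappa$. Define
$$\boldsymbol\psi(v,a)=\bigl(\sigma_a(g_v(\tau))\bigr)_{\tau\in[q]}.$$
Given $y$, use the demands $z_v=\sigma^{-1}(y(v,\cdot))$ and the vectors $\mathbf w^l=e_{\tau_l}$. Then (10) holds, and
$$V\ge(1-\delta)^2(m-1)L\log L=\bigl((1-\delta)^2-o(1)\bigr)LS.$$

**The case $0<\rho<1/2$.** Fix a large integer $b$ and put
$$r=\lfloor\rho b\rfloor,\qquad Q=\bigl\lceil2^{(1+\delta)(1-H(\rho))b}\bigr\rceil.$$
At least $\binom{b-1}{r-1}$ vectors in $\{-1,1\}^b$ have fewer than $r$ sign changes. This number is $2^{bH(\rho)-o(b)}$ as $b\to\infty$.

Choose $\sigma(z)\in\{-1,1\}^b$, for $z\in\mathbb Z_Q$, independently and uniformly. Say that $z$ *covers* $\mathbf y\in\{-1,1\}^b$ if $(y_a\sigma_a(z))_{a\in[b]}$ has fewer than $r$ sign changes. The probability that some $\mathbf y$ is uncovered is at most
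$$2^b\exp\Bigl(-Q\,2^{-b}\binom{b-1}{r-1}\Bigr),$$
which is less than 1 for large $b$. Fix $\sigma$ so that every vector is covered. We may also assume that $\log Q\le(1+2\delta)(1-H(\rho))b$.

Apply Proposition 3.3 with $m=\lfloor c/2\rfloor$. The number of layers is at least
$$\frac{(1-\delta)\lambda}{\log Q}\ge\Bigl(\frac{1-\delta}{1+2\delta}-o(1)\Bigr)\frac Sb .$$
So eventually we can keep $T=\lfloor(1-3\delta)S/b\rfloor$ layers, numbered $1,\dots,T$. We use $T+q$ blocks of $r$ coordinates. They fit, because
$$r(T+q)\le(1-3\delta+o(1))D\le D-2m.$$

We arrange that a cluster of type $\tau$ classifies layer $j$ using block $j+\tau$. Let $J$ be a large real number. For a box $v$ in layer $j$, block $i$ of $\boldsymbol\psi(v,a)$ is
$$J^{2ij}\,\sigma_a\bigl(g_v(i-j)\bigr)\,(1,a,\dots,a^{r-1})$$
if $i-j\in[q]$, and zero otherwise.

Given $y$, choose for each kept box a demand $z_v$ covering $y(v,\cdot)$. There is a polynomial $F_v$ of degree less than $r$ with
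$$y(v,a)\,\sigma_a(z_v)\,F_v(a)>0\qquad\text{for all } a\in[b].$$
Give the discarded boxes arbitrary demands, and obtain $\mathbf u^l$ and $\tau_l$ from Proposition 3.3. If $\mathbf u^l$ lies in a box $v$ of a kept layer $j$, let block $j+\tau_l$ of $\mathbf w^l$ be $J^{-j^2}$ times the coefficient vector of $F_v$. Set its other blocks to zero. This is well defined because an integer point lies in at most one box of each layer.

Let $\mathbf u^l\in v$, with $v$ in layer $j$, and write $\tau=\tau_l$. Block $i$ contributes to $\mathbf w^l\cdot\boldsymbol\psi(v,a)$ a coefficient independent of $J$, multiplied by $J$ to the power
$$2ij-(i-\tau)^2=j^2+2j\tau-(i-j-\tau)^2.$$
The exponent is uniquely maximized at $i=j+\tau$. The coefficient there is $\sigma_a(g_v(\tau))F_v(a)=\sigma_a(z_v)F_v(a)$, which has the sign of $y(v,a)$. So (10) holds for all labelings once $J$ is large, and
$$V\ge bT(1-\delta)L\ge(1-4\delta-o(1))LS.$$

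In both cases $\delta$ is arbitrary, which completes the proof. ∎

## References

[1] T. S. Brisimi, T. Xu, T. Wang, W. Dai, W. G. Adams, and I. Ch. Paschalidis, "Predicting chronic disease hospitalizations from electronic health records: An interpretable classification approach," arXiv:1801.01204, 2018.

[2] W. Jiang, "The VC dimension for mixtures of binary classifiers," *Neural Computation*, vol. 12, 2000.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[4] M. Csikós, N. H. Mustafa, and A. Kupavskii, "Tight lower bounds on the VC-dimension of geometric set systems," *J. Mach. Learn. Res.*, vol. 20, 2019.

[5] M. Anthony, "Counting and covering in nearest-neighbour representations of Boolean functions," arXiv:2609.23094, 2026.

[6] J. Liu and B. Li, "Exact Natarajan dimension of homogeneous multiclass linear predictors," arXiv:2611.12058, 2026.

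[7] J. Rivkin, R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj, and É. Tardos, "Improved multi-dimensional forecasting for swap regret," arXiv:2606.29533, 2026.

[8] H. Nguyen, D. Le, A. Rinaldo, and N. Ho, "When does sparse routing help? The geometry of expert separation in mixture of experts," arXiv:2611.01602, 2026.

[9] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[10] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *Proc. COLT*, 2014.

[11] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[12] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[13] M. Ajtai, V. Chvátal, M. M. Newborn, and E. Szemerédi, "Crossing-free subgraphs," *Ann. Discrete Math.*, vol. 12, 1982.

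[14] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *J. Amer. Math. Soc.*, vol. 26, 2013.

[15] A. Kupavskii, N. H. Mustafa, and J. Pach, "New lower bounds for ε-nets," in *Proc. SoCG*, 2016.

[16] S. L. Hakimi, "On the degrees of the vertices of a directed graph," *J. Franklin Inst.*, vol. 279, 1965.

[17] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
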